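# A Sharp Threshold for the Stability Coefficients of Dantzig Selector and LASSO with Ternary Design Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Li proved recovery error bounds for the Dantzig selector (DS) and LASSO under the weak range space property (weak RSP) of order $k$, with coefficients given by Robinson's constant. Their bounds take the same form under the null space property (NSP) and under the restricted isometry condition $\delta_{2k}<1/\sqrt2$. We determine how far the coefficients can be improved for $m\times n$ matrices with entries in $\{-1,0,1\}$. Under the weak RSP, the coefficient of the best $k$-term error and the noise coefficient for $\ell_p$ residuals are at most $m^{m/2+O(1)}$, and the noise coefficient of the standard DS is at most $m^{m+O(1)}$. If $\delta_{2k}<1/\sqrt2$ after scaling, by however small a margin, all three are polynomial in $m$. Our main result is that, for every $\varepsilon>0$, each of the exponents $m/2$, $m/2$ and $m$ is attained to within $\varepsilon m$ by a matrix with the NSP of order $k$ and $\delta_{2k}\le 1/\sqrt2+\varepsilon$. This holds whenever $k_0(\varepsilon)\le k\le m<n$ and $k\ln(en/k)\le c(\varepsilon)m$. The lower bounds apply to every optimal solution, so no other method of analysis can avoid them.

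## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ ($m<n$) and $M\in\mathbb R^{m\times q}$ have rank $m$, and let $\phi$ be a norm on $\mathbb R^q$. For data $y\in\mathbb R^m$ and parameters $\tau\ge0$, $\mu>0$, we study the problems

$$\min_x\{\|x\|_1:\ \phi(M^T(Ax-y))\le\tau\}, \tag{1}$$

$$\min_x\{\phi(M^T(Ax-y)):\ \|x\|_1\le\mu\}. \tag{2}$$

Following Zhao and Li [20], we call (1) the DS and (2) the LASSO. The *standard DS* of Candès and Tao [4] is (1) with $M=A$ and $\phi=\|\cdot\|_\infty$. We speak of an *$\ell_p$ residual* when $M=I$ and $\phi=\|\cdot\|_p$, $1\le p\le\infty$. Tibshirani's LASSO [17] is (2) with an $\ell_2$ residual.

Let $\sigma_k(x)_1$ be the $\ell_1$-distance from $x$ to the set of $k$-sparse vectors. Zhao and Li assume only the weak RSP of order $k$. For the linear DS they show that every feasible $x$ is close to some optimal solution $x^*$:

$$\|x-x^*\|_2\le C'\sigma_k(x)_1+C''\tau. \tag{3}$$

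They obtain similar estimates for the nonlinear DS and for LASSO; see also Zhao, Jiang and Luo [19]. The coefficients come from the error bound of Hoffman [10] and Robinson [14], and their size is not estimated. A feature stressed in [20] is that the NSP and the condition $\delta_{2k}<1/\sqrt2$ lead to one and the same bound, which involves no NSP or restricted isometry (RIP) constant.

This raises two questions. How large must the coefficients be? And do these hypotheses really give comparable stability?

For real entries, the dimensions alone cannot bound the coefficients. If the null space of $A$ is spanned by $(1,1,\eta)$ with $0<\eta<1$, then the NSP of order 1 holds, but $x=(-1,0,-\eta)$ shows that $C'\ge1/\eta$. We therefore consider *ternary* matrices, whose entries lie in $\{-1,0,1\}$. These include Bernoulli, partial Hadamard and expander matrices. Our results are the following.

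(i) Under the weak RSP, the coefficients are bounded in terms of the minors of $A$, independently of $y$, $\tau$ and $\mu$ (Theorem 3.2).

(ii) Under $\delta_{2k}<1/\sqrt2$ they are polynomially bounded, with no dependence on the margin $1/\sqrt2-\delta_{2k}$ (Theorem 4.2).

(iii) The exponents in (i) are asymptotically optimal, even for matrices with the NSP of order $k$ and $\delta_{2k}\le1/\sqrt2+\varepsilon$ (Theorem 5.5). This requires $k_0(\varepsilon)\le k\le m$ and $k\ln(en/k)\le c(\varepsilon)m$, so the number of measurements may be of optimal order.

The table summarizes these statements for ternary matrices, with the last column subject to the conditions in (iii).

| Coefficient of | Upper bound, $\delta_{2k}<1/\sqrt2$ | Upper bound, weak RSP | Example with NSP, $\delta_{2k}\le1/\sqrt2+\varepsilon$ |
|---|---|---|---|
| $\sigma_k(x)_1$ in the DS | $O(km)$ | $O(m^{m/2+1})$ | $\ge m^{(1/2-\varepsilon)m}$ |
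| noise, $\ell_p$ residual (DS and LASSO) | $O(k^{3/2}m)$ | $O(m^{m/2+3})$ | $\ge m^{(1/2-\varepsilon)m}$ |
| $\tau$ in the standard DS | $O(k^3m)$ | $O(m^{m+3})$ | $\ge m^{(1-\varepsilon)m}$ |

The number $1/\sqrt2$ is known as the threshold for exact recovery. Cai and Zhang [3] proved stable recovery below it, with constants that diverge as $\delta_{2k}\to1/\sqrt2$. The proof of (ii) combines the dual form of their polytope lemma with an integrality argument. Davies and Gribonval [7], and also [3], gave matrices just above the threshold for which exact recovery fails. We borrow their idea of a null vector with two levels, but in our examples exact recovery succeeds. Other differences between the NSP and the RIP are studied by Cahill, Chen and Wang [2].

Chaudhry, Monod and Yano [5] recently bounded Hoffman constants of the optimality system of the penalized LASSO, and showed that the restricted eigenvalue condition does not control them. A large Hoffman constant does not by itself imply a large recovery error, whereas (iii) concerns the error itself.

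Binary matrices whose inverses have entries of size $m^{m/2}2^{-O(m)}$ were constructed by Alon and Vu [1], building on Håstad [9]. Deza, Onn, Pokutta and Pournin [8] constructed lattice polytopes that nearly touch. These constructions are highly structured and come with no restricted isometry estimate. The main task in (iii) is to produce a near-degeneracy of order $m^{-m/2}$ inside a matrix that is almost at the RIP threshold, and to arrange that $\ell_1$-minimization encounters it at a sparse signal. Part (i) applies the proximity argument of Cook, Gerards, Schrijver and Tardos [6], and is included to show that (iii) is sharp.

Section 2 collects definitions and known tools. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively.

## 2. Preliminaries

### 2.1 Notations

For an index set $S$, we write $\overline S$ for its complement and $x_S$ for the restriction of $x$ to $S$, extended by zeros when convenient. The standard basis vectors are $\mathbf e_i$, the vector of ones is $\mathbf 1$, and $\|Q\|$ is the spectral norm of a matrix $Q$. We put

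$$\kappa=\max\{\|v\|_1:\ \phi(M^Tv)\le1\}.$$

For a matrix $V$ with independent rows, $\operatorname{vol}(V)=\det(VV^T)^{1/2}$ is the product of the lengths of its Gram–Schmidt vectors. An integer matrix is *primitive* if its rows are independent modulo every prime. Equivalently, its rows form a basis of the lattice of all integer points in their span.

We write $\mathcal T(\rho)$ for the distribution that gives mass $\rho/2$ to each of $\pm1$ and mass $1-\rho$ to $0$.

### 2.2 The weak RSP and related conditions

**Definition 2.1.** (a) $A^T$ has the *weak RSP of order $k$* [20] if any choice of signs $\pm1$ on at most $k$ coordinates extends to a vector $\zeta$ in the range of $A^T$ with $\|\zeta\|_\infty\le1$.

(b) $A$ has the *NSP of order $k$* if $\|h_S\|_1<\|h_{\overline S}\|_1$ whenever $Ah=0$, $h\ne0$ and $|S|\le k$.

(c) $\delta_{2k}(A)$ is the least $\delta$ for which some $\alpha>0$ satisfies

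$$(1-\delta)\alpha\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\alpha\|v\|_2^2\quad\text{for all $2k$-sparse }v. \tag{4}$$

Thus $\delta_{2k}$ is the usual RIP constant of the best multiple of $A$. The condition $\delta_{2k}<1/\sqrt2$ implies the NSP of order $k$ [3], which in turn implies the weak RSP of order $k$ [20].

### 2.3 Conformal decompositions and random matrices

The first tool is Rockafellar's decomposition into elementary vectors [15], combined with Cramer's rule.

**Lemma 2.2.** *Let $B$ be an integer matrix with $d$ rows whose minors are at most $\Delta\ge1$ in absolute value. Every null vector $w$ of $B$ is a sum $\sum_j\lambda_jg^j$, where $\lambda_j>0$ and each $g^j$ is a nonzero integer null vector with $\|g^j\|_1\le(d+1)\Delta$. Moreover, each nonzero entry of $g^j$ has the sign of the corresponding entry of $w$.*

We also need three probabilistic facts. Part (a) is [18, Remark 5.40] with a union bound over supports, (b) follows from [16, Corollary 3.1], and (c) is due to Komlós [11]. Here $C_0$ and $c_0$ are positive absolute constants.

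**Lemma 2.3.** (a) *Let $Q$ be a $d\times\nu$ matrix with i.i.d. rows $Q_i$ such that $\mathbb E\exp(Q_iv)\le\exp(2\|v\|_2^2)$ for all $v$. Let $0<\eta<1$ and $s\le\nu$. With probability at least $1-2\exp(C_0s\ln(e\nu/s)-c_0\eta^2d)$,*

$$\big|\|Qv\|_2^2-\mathbb E\|Qv\|_2^2\big|\le\eta d\|v\|_2^2\quad\text{for all $s$-sparse }v.$$

(b) *Let $v\in\mathbb R^N$ have i.i.d. $\mathcal T(\rho)$ entries. Its distance from a fixed subspace of codimension $d$ is at least $\frac12\sqrt{\rho d}$ with probability at least $1-2\exp(-c_0\rho^2d)$.*

(c) *A $d\times d$ matrix with i.i.d. $\mathcal T(1/2)$ entries is nonsingular with probability tending to 1 as $d\to\infty$.*

## 3. Dantzig selector and LASSO under the weak RSP

We begin with a proximity estimate in the style of [6].

**Lemma 3.1.** *Let $B$, $d$, $\Delta$ be as in Lemma 2.2, let $f\ge0$ be an integer vector, and put $\operatorname{val}(b)=\min\{f^Tw:Bw=b,\ w\ge0\}$. If this program is feasible, then for every $w\ge0$ it has an optimal solution $w^*$ with*

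$$\|w-w^*\|_1\le(d+1)\Delta\,\big(f^Tw-\operatorname{val}(Bw)+\|Bw-b\|_1\big).$$

*Proof.* Take the optimal $w^*$ nearest to $w$ in the $\ell_1$-norm. Apply Lemma 2.2 to $[B,\ I]$ to write

$$(w-w^*,\ b-Bw)=\sum_j\lambda_j(g^j,r^j).$$

By integrality and agreement of signs, the $\lambda_j$ with $r^j\ne0$ sum to at most $\|Bw-b\|_1$.

If $r^j=0$, then $w^*+\lambda_jg^j$ is feasible and is nearer to $w$ than $w^*$. It is therefore not optimal, so $f^Tg^j\ge1$. The vector $w-\sum_{r^j=0}\lambda_jg^j$ is nonnegative and has image $Bw$. Hence the $\lambda_j$ with $r^j=0$ sum to at most $f^Tw-\operatorname{val}(Bw)$. Finally, $\|w-w^*\|_1\le(d+1)\Delta\sum_j\lambda_j$. $\Box$

**Theorem 3.2.** *Let $A$ be ternary of rank $m$, and put $\Delta=m^{m/2}$.*

(i) *If $A^T$ has the weak RSP of order $k$, then for every $x$ feasible for (1) there is an optimal solution $x^*$ of (1) with*

$$\|x-x^*\|_1\le2(m+1)\Delta\,\big(\sigma_k(x)_1+\kappa\tau\big).$$

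(ii) *For every $x$ feasible for (2) there is an optimal solution $x^*$ of (2) with*

$$\|x-x^*\|_1\le2(m+2)^2\Delta\,\kappa\,\phi(M^T(Ax-y)).$$

*Moreover, $\kappa\le m$ for $\ell_p$ residuals, and $\kappa\le m^2\Delta$ for the standard DS.*

*Proof.* By Hadamard's inequality, the minors of $A$ are at most $\Delta$ in absolute value. Write $x=x'-x''$, where $x',x''\ge0$ have disjoint supports. Let $x^\circ$ be any optimal solution of the problem in question.

(i) Let $\zeta$ be given by the weak RSP for the signs of the $k$ largest entries of $x$ in absolute value. If $Az=Ax$, then

$$\|z\|_1\ge\zeta^Tz=\zeta^Tx\ge\|x\|_1-2\sigma_k(x)_1.$$

Also $\|Ax-Ax^\circ\|_1\le2\kappa\tau$. Apply Lemma 3.1 with $B=[A,\ -A]$, $f=\mathbf 1$, $w=(x',x'')$ and $b=Ax^\circ$. It yields, within the stated distance of $x$, a vector $x^*$ of least $\ell_1$-norm subject to $Ax^*=Ax^\circ$. This vector solves (1).

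(ii) Apply Lemma 3.1 with

$$B=\begin{bmatrix}A&-A&0\\ \mathbf 1^T&\mathbf 1^T&1\end{bmatrix},\quad f=0,\quad w=(x',x'',\mu-\|x\|_1),\quad b=(Ax^\circ,\mu).$$

The minors of $B$ are at most $(m+1)\Delta$ in absolute value. The resulting $x^*$ satisfies $Ax^*=Ax^\circ$ and $\|x^*\|_1\le\mu$, so it solves (2). Optimality of $x^\circ$ gives $\|Ax-Ax^\circ\|_1\le2\kappa\phi(M^T(Ax-y))$.

The first bound on $\kappa$ is immediate. The second holds because $A$ has a nonsingular $m\times m$ submatrix, whose inverse has entries at most $\Delta$ in absolute value. $\Box$

**Remark 3.3.** These bounds do not contain the additive approximation error that appears in [20, Theorems 4.5 and 5.3]. Part (ii) does not use the weak RSP.

## 4. Dantzig selector and LASSO below the RIP threshold

Although $\delta_{2k}$ may be very close to $1/\sqrt2$, strict inequality forces a gap of at least one between two integers of polynomial size. This is the basis of the next lemma.

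**Lemma 4.1.** *Let $A$ be ternary with $\delta_{2k}(A)<1/\sqrt2$. Let $h\ne0$, and let $S$ index the $k$ largest entries of $|h|$. Then*

$$\|h_{\overline S}\|_1\ge\Big(1+\frac1{600km}\Big)\|h_S\|_1\qquad\text{or}\qquad\|h_S\|_1\le250\,k^{3/2}m^{1/2}\|Ah\|_2 .$$

*Proof.* Let (4) hold with $\delta<1/\sqrt2$. Then $n>m\ge2k$, $(1-\delta)\alpha\le m$ and $(1+\delta)/(1-\delta)<6$.

Let $u\ne0$ be supported on $S$, let $g=A^TAu$, and let $T$ index the $k$ largest entries of $|g|$ outside $S$. By (4), $g_{S\cup T}/\alpha$ lies within distance $\delta\|u\|_2$ of $u$. Its angle with $u$ is therefore at most $\arcsin\delta<\pi/4$. Comparing the components of $g_{S\cup T}$ orthogonal and parallel to $u$ gives

$$\Big\|g_S-\frac{\|Au\|_2^2}{\|u\|_2^2}\,u\Big\|_2^2+\|g_T\|_2^2<\frac{\|Au\|_2^4}{\|u\|_2^2}. \tag{5}$$

Normalize $h$ so that $\|h_S\|_1=k$. Then $\|h_{\overline S}\|_\infty\le1$. Let $s$ be supported on $S$, with entries $\pm1$ there and $s^Th=k$. The number $Q=\|As\|_2^2$ is an integer in $[1,6km]$. Put $\eta=1/(100Q)$. If both alternatives fail, then

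$$\|h_{\overline S}\|_1\le(1+\eta)k,\qquad\|Ah\|_2\le\eta\sqrt Q .$$

In particular, for $g$ and $T$ as above,

$$|g_{\overline S}^Th_{\overline S}|\le(1+\eta)\|g_T\|_1. \tag{6}$$

First take $u=h_S$. Since $\|u\|_2^2\ge k$, we have $\|Au\|_2^2\ge Q/6$. By (5) and (6),

$$\|Au\|_2^2=(Au)^TAh-g_{\overline S}^Th_{\overline S}\le\Big(\sqrt6\,\eta+\frac{(1+\eta)\sqrt k}{\|u\|_2}\Big)\|Au\|_2^2 .$$

As $\eta\le1/100$, this gives $\|h_S\|_2^2\le(1+8\eta)k$. Hence

$$\|h_S-s\|_2^2=\|h_S\|_2^2-k\le8\eta k. \tag{7}$$

Next take $u=s$, so that $g$ is an integer vector. Put $\xi=\|g_S-(Q/k)s\|_2$ and $j=Q-\|g_T\|_1$. Inequality (5) gives $\xi^2+(Q-j)^2/k<Q^2/k$. Thus the integer $j$ is at least 1, and $\xi^2\le2Qj/k$. Using $s^T(h_S-s)=0$, (6) and (7), we obtain

$$\eta Q\ge(As)^TAh=g^Th\ge Q-\xi\sqrt{8\eta k}-(1+\eta)(Q-j)\ge j-\eta Q-4\sqrt{\eta Qj}.$$

Since $\eta Q=1/100$, this says that $j-0.4\sqrt j\le0.02$, which is false for $j\ge1$. $\Box$

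**Theorem 4.2.** *Let $A$ be ternary with $\delta_{2k}(A)<1/\sqrt2$. For any $x,x^*\in\mathbb R^n$, put $\beta=2\sigma_k(x)_1+\max\{\|x^*\|_1-\|x\|_1,0\}$. Then*

$$\|x-x^*\|_1\le1201\,km\,\beta+500\,k^{3/2}m^{1/2}\|A(x-x^*)\|_2. \tag{8}$$

*Consequently, there is an absolute constant $C$ such that, for every feasible $x$ and every optimal $x^*$, the error $\|x-x^*\|_1$ is at most*

(a) *$C\big(km\,\sigma_k(x)_1+k^{3/2}m\,\tau\big)$ for (1) with an $\ell_p$ residual;*

(b) *$C\big(km\,(\sigma_k(x)_1+\mu-\|x\|_1)+k^{3/2}m\,\|Ax-y\|_p\big)$ for (2) with an $\ell_p$ residual;*

(c) *$C\big(km\,\sigma_k(x)_1+k^3m\,\tau\big)$ for the standard DS.*

*Proof.* Let $h=x^*-x\ne0$. The triangle inequality gives $\|h_{\overline S}\|_1\le\|h_S\|_1+\beta$ when $S$ indexes the $k$ largest entries of $|x|$. The same inequality then holds when $S$ indexes the $k$ largest entries of $|h|$. For this $S$ we have $\|h\|_1\le2\|h_S\|_1+\beta$. The first alternative of Lemma 4.1 gives $\|h_S\|_1\le600km\beta$, and the second bounds $\|h_S\|_1$ directly. This proves (8).

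For (a), use $\|Ah\|_2\le2\sqrt m\,\tau$. For (b), use $\|Ah\|_2\le2\sqrt m\,\|Ax-y\|_p$. For (c), we have $\|Ah\|_2^2\le\|A^TAh\|_\infty\|h\|_1\le2\tau\|h\|_1$, so the last term of (8) is at most $\frac12\|h\|_1+500^2k^3m\tau$. $\Box$

## 5. Dantzig selector and LASSO above the RIP threshold

We shall construct a null vector with very large entries, in which the $k$ largest entries have $\ell_1$-mass exactly one less than all the others together. Section 5.1 produces the disparity of scales by adding rows of small spectral norm to a random matrix. Section 5.2 produces the $k$ largest entries without raising $\delta_{2k}$ much above $1/\sqrt2$.

### 5.1 Null vectors with entries of very different sizes

Throughout, $r=2\lceil\ln^2N\rceil$. Primitivity of nearly square random matrices is known; see Nguyen and Paquette [12]. We give a short proof of the version needed here, using Odlyzko's argument [13].

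**Lemma 5.1.** *Fix $\theta\in(0,1/2]$. Let $V$ be an $(N-r)\times N$ matrix with i.i.d. $\mathcal T(\rho)$ entries, where $\theta\le\rho\le1/2$. With probability tending to 1 as $N\to\infty$, the matrix $V$ is primitive and $\operatorname{vol}(V)\ge N^{N/2}e^{-C(\theta)N}$.*

*Proof.* An entry takes any given value, or any given residue modulo a prime, with probability at most $1-\theta$.

Condition on the first $j<N-r$ rows, assume that they form a primitive matrix, and let $v$ be the next row. Choose a set $J$ of $j$ columns on which the first $j$ rows have determinant $D_0\ne0$, with $D_0=1$ if $j=0$. For $i\notin J$, the determinant of all $j+1$ rows on the columns $J$ followed by $i$ is

$$D_i=D_0v_i+(\text{an integer depending on $v$ only through }v_J).$$

A nonzero minor has at most $N\log_2N$ prime divisors. Choose disjoint sets $T_1,T_2$ of $r/2$ columns each, outside $J$.

Call a prime $p$ *bad* if $v$ lies in the span of the earlier rows modulo $p$. A bad prime divides every $D_i$. If a bad prime exists, one of the following events occurs.

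1. *Some prime divisor of $D_0$ is bad.* Modulo such a prime the span has dimension $j$, so on it some $j$ coordinates determine the rest. This event has probability at most $N\log_2N\,(1-\theta)^r$.
2. *$D_i=0$ for all $i\in T_1$.* Given $v_J$, this has probability at most $(1-\theta)^{r/2}$.
3. *Some $D_i$ with $i\in T_1$ is nonzero, and some prime not dividing $D_0$ is bad.* Given $v_{J\cup T_1}$, there are at most $N\log_2N$ candidate primes. Each prescribes the residue of $v_i$ for all $i\in T_2$. This event has probability at most $N\log_2N\,(1-\theta)^{r/2}$.

The sum of these probabilities over $j$ tends to 0, which proves primitivity. Applying Lemma 2.3(b) to each row in turn gives $\operatorname{vol}(V)^2\ge(\theta/4)^NN!/r!$ with probability tending to 1. $\Box$

**Lemma 5.2.** *Let $N$ be large and let $V$ be a primitive ternary $(N-r)\times N$ matrix. There are integer vectors $u^1,\dots,u^r$ with $\|u^i\|_\infty\le N$ and a vector $g$ with the following properties. The solutions of*

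$$Vx=0,\qquad (u^i)^Tx=0\quad(i<r)$$

*are the multiples of $g$, and $(u^r)^Tg=1$ and $\|g\|_2\ge\operatorname{vol}(V)$.*

*Proof.* We append $u^1,\dots,u^r$ as rows, one at a time, keeping the matrix primitive. Let $\pi$ be the projection onto the orthogonal complement of the current rows. The lattice $\Lambda=\pi(\mathbb Z^N)$ is generated by the vectors $\pi(\mathbf e_i)$, which have length at most 1.

Suppose that $\Lambda$ has rank at least 2. Let $b_1$ be a shortest nonzero vector of $\Lambda$. Choose $b_2\in\Lambda$ whose component orthogonal to $b_1$ is nonzero and as short as possible. Both $b_1$ and this component have length at most 1. By the choice of $b_2$, no vector $b_2+\lambda b_1$ with $\lambda\in\mathbb Z$ is a proper integer multiple of a vector of $\Lambda$. The lengths of these vectors have minimum at most $\sqrt5/2$, are unbounded, and change by at most 1 from one $\lambda$ to the next. So one of them, say $b$, has length in $[1,2]$. If $\Lambda$ has rank 1, let $b$ be a generator, which has length at most 1.

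Append an integer vector $u$ with $\pi(u)=b$. Any integer point in the enlarged span projects to an integer multiple of $b$, so the matrix remains primitive. By subtracting integer multiples of earlier rows, we can make the coefficients of $u$ along the earlier Gram–Schmidt vectors at most $1/2$ in absolute value. Those vectors have length at most $\sqrt N$, so $\|u\|_2^2\le4+N^2/4\le N^2$.

After $r$ steps we have a square matrix of determinant $\pm1$. Let $g$ be the last column of its inverse. By Cramer's rule and the Cauchy–Binet formula, $\|g\|_2$ is the volume of the first $N-1$ rows. This is at least $\operatorname{vol}(V)$, because each of $u^1,\dots,u^{r-1}$ has Gram–Schmidt length at least 1. $\Box$

The rows $u^i$ may be dense and need not be ternary. We now replace them by sparse ternary equations.

**Lemma 5.3.** *Let $N$ and $V$ be as in Lemma 5.2, and let $P\ge N^{2/3}$ be an integer. There is a ternary $(P+r-1)\times(N+P)$ matrix $E$ with $\|E\|^2\le N^{2/3}$ such that the common null space of $[V,\ 0]$ and $E$ is spanned by one vector $w$. This vector has two entries equal to 1, and $\|w\|_2\ge\operatorname{vol}(V)$.*

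*Proof.* Write $u^i=\sum_{l=0}^{\ell}2^lu^{i,l}$ with ternary vectors $u^{i,l}$ and $\ell=\lfloor\log_2N\rfloor$. We add new unknowns to $x\in\mathbb R^N$, each defined by one equation in terms of earlier unknowns.

Split $\{1,\dots,N\}$ into at most $\lceil\sqrt N\rceil$ segments of length at most $\lceil\sqrt N\rceil$. For each pair $(i,l)$, introduce the partial sums of $(u^{i,l})^Tx$ over the segments, and then their total $s_{i,l}$. For $l=\ell,\dots,0$, introduce

$$a_{i,l}=s_{i,l}+a_{i,l+1}+a'_{i,l+1},\qquad a'_{i,l}=a_{i,l},$$

where terms with index $\ell+1$ are omitted. Then $a_{i,0}=a'_{i,0}=(u^i)^Tx$.

This uses $O(\sqrt N\ln^3N)$ new unknowns. Bring their number up to $P$ with unknowns defined to be zero, and add the $r-1$ equations $a_{i,0}=0$ for $i<r$. Let $E$ be the matrix of all these equations.

By Lemma 5.2, the common null space is spanned by the extension $w$ of $g$, in which $a_{r,0}=a'_{r,0}=1$. Each row of $E$ has $O(\sqrt N)$ nonzero entries and each column has $O(\ln^3N)$. The product of these two counts bounds $\|E\|^2$. $\Box$

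### 5.2 Random rows at the threshold

**Lemma 5.4.** *Let $k\ge4$, and let $S,T$ be disjoint sets with $|S|=k$ and $|T|=L\in\{3k-2,3k-1\}$. There is a centered random ternary vector $\omega$, indexed by $S\cup T$, such that:*

(i) *$\omega$ is always orthogonal to the vector that equals $-3$ on $S$ and $1$ on $T$;*

(ii) *$\mathbb E\exp(\omega^Tv)\le\exp(2\|v\|_2^2)$ for all $v$;*

(iii) *$\big|2\,\mathbb E(\omega^Tv)^2-\|v\|_2^2\big|\le\big(1/\sqrt2+O(1/k)\big)\|v\|_2^2$ for all $2k$-sparse $v$.*

*Proof.* Put $a=\lfloor k/4\rfloor$. Choose uniformly at random a family of disjoint groups: $a$ quadruples, each with one element of $S$ and three of $T$, and $3a$ pairs in $T$. This is possible since $9a\le L$. Let $\omega$ equal $\pm(1,1,1,1)$ on each quadruple and $\pm(1,-1)$ on each pair, with independent uniform signs, and let it vanish elsewhere.

Property (i) holds group by group. Property (ii) follows by conditioning on the groups, which have at most four elements, and using $\cosh x\le e^{x^2/2}$.

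The variances are $a/k$ on $S$ and $9a/L$ on $T$. The covariance between a coordinate in $S$ and one in $T$ is $3a/(kL)$. Distinct coordinates in $S$ are uncorrelated. So are distinct coordinates in $T$: the quadruples contain $6a$ ordered pairs from $T$ with product $+1$, and the pairs contain $6a$ with product $-1$. Thus, up to an error of spectral norm $O(1/k)$,

$$2\,\mathbb E\,\omega\omega^T-I=\begin{bmatrix}-\frac12I&B\\ B^T&\frac12I\end{bmatrix},\qquad B=\frac1{2k}\mathbf 1\mathbf 1^T .$$

Restrict the right side to $i$ coordinates of $S$ and $j$ of $T$, where $i+j\le2k$. The restricted block $B$ has norm $\sqrt{ij}/(2k)\le1/2$. The square of the restricted matrix is $\operatorname{diag}(\frac14I+BB^T,\ \frac14I+B^TB)$, which has norm at most $1/2$. This proves (iii). $\Box$

### 5.3 The lower bounds

We can now prove the main result.

**Theorem 5.5.** *For every $\varepsilon\in(0,1/4)$ there are $c>0$ and $k_0$ with the following property. Suppose that $k_0\le k\le m<n$ and $k\ln(en/k)\le cm$, and put $D=m^{(1/2-\varepsilon)m}$. Then there are ternary $m\times n$ matrices $A$ and $A'$ of rank $m$, each with the NSP of order $k$ and with $\delta_{2k}\le1/\sqrt2+\varepsilon$, for which the following statements hold.*

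(i) *There is an $x$ with $\sigma_k(x)_1=1$ such that, for $y=Ax$, for every $(M,\phi)$, and for all sufficiently small $\tau\ge0$ (depending on $M$ and $\phi$), every optimal solution of (1) satisfies $\|x-x^*\|_2\ge D$.*

(ii) *There are a $k$-sparse $\widehat x$ and a vector $y\ne A\widehat x$ such that, for $\mu=\|\widehat x\|_1$ and every $(M,\phi)$, problem (2) has a unique solution $x^*$. Its support is disjoint from that of $\widehat x$, and $\|\widehat x-x^*\|_2\ge D\|A\widehat x-y\|_1$.*

(iii) *For the design matrix $A'$ there is a $k$-sparse $\widehat x$ with the following properties for the exact data $y=A'\widehat x$. Every optimal solution of (1) with an $\ell_p$ residual and $\tau=1$ satisfies $\|\widehat x-x^*\|_2\ge D$. For some $\tau>0$, every optimal solution of the standard DS satisfies $\|\widehat x-x^*\|_2\ge m^{(1-\varepsilon)m}\tau$.*

*Proof.* We take $c$ small and then $k_0$ large, both depending only on $\varepsilon$. In particular, $m$ is large.

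*Step 1: the random blocks.* Put

$$R=\lfloor\varepsilon m/4\rfloor,\qquad\alpha=R/2,\qquad N=m-3R,\qquad P=R-4k+2 .$$

Since $k\le cm$, we have $P\ge R/2\ge N^{2/3}$. Take $L=3k-1$ when constructing $A$ and $L=3k-2$ when constructing $A'$. Partition the $n$ columns into sets $X,Y,Z,S,T,F$ with

$$|X|=N,\qquad|Y|=P,\qquad|Z|=R,\qquad|S|=k,\qquad|T|=L .$$

These five sets contain $m-R+1$ columns for $A$ and $m-R$ columns for $A'$. Hence $|F|\ge R$. Draw three independent matrices.

- $V$ has $N-r$ rows, columns indexed by $X$, and i.i.d. $\mathcal T(\rho)$ entries, where $\rho=\alpha/(N-r)\in[\varepsilon/10,1/2]$.
- $W=[W_Y,\ W_Z,\ W_0]$ has $R$ rows and columns indexed by $Y$, $Z$ and $S\cup T$. The entries of $W_Y$ and $W_Z$ are i.i.d. $\mathcal T(1/2)$. The rows of $W_0$ are independent copies of $\omega$ from Lemma 5.4, independent of $W_Y$ and $W_Z$.
- $A_1$ has $R$ rows, columns indexed by $F$, and i.i.d. $\mathcal T(1/2)$ entries.

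Each has between $\varepsilon m/5$ and $m$ rows. Apply Lemma 5.1, Lemma 2.3(c), and Lemma 2.3(a) with $s=2k$ and $\eta=\varepsilon^2/100$. They allow us to fix an outcome with the following properties:

- $V$ is primitive, and $\operatorname{vol}(V)\ge N^{N/2}e^{-C(\varepsilon)N}$.
- $W_Z$ is nonsingular, and $A_1$ has rank $R$.
- For each $Q\in\{V,W,A_1\}$ and every $2k$-sparse $v$, the value $\|Qv\|_2^2$ is within $\frac\varepsilon4\alpha\|v\|_2^2$ of its expectation.

*Step 2: the remaining rows.* Take $E$ and $w$ from Lemma 5.3, with columns indexed by $X\cup Y$. Let $i_1\ne i_2$ be indices with $w_{i_1}=w_{i_2}=1$. On $U=X\cup Y\cup Z$, define

$$h_{X\cup Y}=w,\qquad h_Z=-W_Z^{-1}W_Yw_Y,\qquad t=\|h_U\|_1-1 .$$

Extend $h$ by the value $-3t$ on $S$, the value $t$ on $T$, and zero on $F$. Since $N\ge(1-3\varepsilon/4)m$,

$$t\ge\operatorname{vol}(V)-1\ge m^{(1/2-2\varepsilon/5)m}. \tag{9}$$

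Fix $j_0\in T$. Let $A_0$ be the ternary matrix of the following homogeneous system in the unknowns indexed by $U\cup S\cup T$:

(a) $Vx_X=0$ and $Ex_{X\cup Y}=0$.

(b) $W_Yx_Y+W_Zx_Z+W_0x_{S\cup T}=0$.

(c) Consecutive entries of $x_S$ are equal, consecutive entries of $x_T$ are equal, and the first entry of $x_S$ and the first three entries of $x_T$ sum to zero.

(d) $x_{j_0}=\sum_{i\in U\setminus\{i_2\}}\operatorname{sign}(h_i)\,x_i$.

There are $(N+P-1)+R+(k+L-1)+1$ equations, one fewer than the number of unknowns.

By (c), $x_{S\cup T}$ is a multiple of the vector in Lemma 5.4(i), so $W_0x_{S\cup T}=0$. Then (a) and (b) say that $x_U=\lambda h_U$ for some $\lambda$, and (d) says that $x_{j_0}=\lambda t$. Hence the null space of $A_0$ is spanned by $h$, and $A_0$ has full row rank.

Every entry of $h$ outside $S$ has absolute value at most $t$. Thus $S$ indexes the $k$ largest entries of $|h|$, and

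$$\|h_S\|_1=3kt,\qquad\|h_{\overline S}\|_1=(L+1)t+1. \tag{10}$$

For $L=3k-1$, put $A=\operatorname{diag}(A_0,A_1)$. For $L=3k-2$, append the equation $x_{i_1}=0$ to obtain a nonsingular square matrix $A_0'$, and put $A'=\operatorname{diag}(A_0',A_1)$. Both matrices are $m\times n$ and have rank $m$.

*Step 3: the RIP and the NSP.* The column sets of $V$, $W$ and $A_1$ partition $\{1,\dots,n\}$. The expected Gram matrix of these three blocks together is block diagonal. It equals $2\alpha\,\mathbb E\,\omega\omega^T$ on $S\cup T$ and $\alpha I$ on the other columns.

Let $v$ be a $2k$-sparse unit vector. By Step 1 and Lemma 5.4(iii), the contribution of the three blocks to $\|Av\|_2^2$, or to $\|A'v\|_2^2$, differs from $\alpha$ by at most

$$\big(1/\sqrt2+O(1/k)+\varepsilon/4\big)\alpha .$$

The rows of $E$ contribute at most $N^{2/3}$, and row (d) contributes at most $\|v\|_1^2\le2k$. The remaining rows contribute $O(1)$. These amounts total at most $\varepsilon\alpha/4$. Hence $\delta_{2k}\le1/\sqrt2+\varepsilon$ for both matrices.

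The block $A_1$ has $\delta_{2k}\le\varepsilon/4$, so it has the NSP of order $k$. For $L=3k-1$, equation (10) gives $\|h_{\overline S}\|_1=\|h_S\|_1+1$, so $A_0$ has the NSP of order $k$. The block $A_0'$ has trivial null space. The NSP is preserved under direct sums, so it holds for $A$ and $A'$.

*Step 4: statements (i) and (ii).* Let $L=3k-1$ and put

$$\widehat x=-h_S,\qquad x=\widehat x-\mathbf e_{i_1},\qquad z=x+h=h_{\overline S}-\mathbf e_{i_1}.$$

Then $\sigma_k(x)_1=1$, $Az=Ax$ and $\|z\|_1=\|\widehat x\|_1=3kt$. The vector $z$ vanishes on $S\cup\{i_1\}$ and agrees with $h$ elsewhere. So for $\lambda\ne0$,

$$\|z+\lambda h\|_1=3kt\,|1+\lambda|+(3kt+1)|\lambda|>3kt .$$

Adding a null vector of $A_1$ can only increase the norm. Therefore $z$ is the unique vector of least $\ell_1$-norm with measurements $y=Ax$.

For this $y$, every optimal solution of (1) has $\ell_1$-norm at most $\|z\|_1$. Any limit point of such solutions as $\tau\to0$ has measurements $y$, and so equals $z$. Since $\|x-z\|_2=\|h\|_2\ge3t$, statement (i) follows from (9).

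For the same $y$ and $\mu=3kt$, the optimal value of (2) is zero, and $z$ is its only solution. We have $\|\widehat x-z\|_2\ge3t$, whereas $0<\|A\widehat x-y\|_1=\|A\mathbf e_{i_1}\|_1\le m$. By (9), this proves (ii).

*Step 5: statement (iii).* Let $L=3k-2$, $\widehat x=-h_S$ and $y=A'\widehat x$. If some feasible point of (1) has $\ell_1$-norm at most $\|\widehat x\|_1-t/2$, then every optimal solution satisfies

$$\|\widehat x-x^*\|_2\ge\frac{\|\widehat x\|_1-\|x^*_S\|_1}{\sqrt k}\ge\frac t{2\sqrt k}. \tag{11}$$

Now $A'h$ is a standard basis vector, and (10) gives $\|\widehat x+h\|_1=\|\widehat x\|_1-(t-1)$. Thus $\widehat x+h$ is such a point for any $\ell_p$ residual and $\tau=1$. Together with (9), this proves the first claim.

For the standard DS, take $\tau=4\sqrt m/t$. Write $h=h'+h''$, where $h'$ is the orthogonal projection of $h$ onto the span of the eigenvectors of $(A_0')^TA_0'$ with eigenvalue at most $\tau^2$. Since $\|A'h'\|_2^2+\|A'h''\|_2^2=1$, and $h''$ has at most $m$ nonzero entries,

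$$\|(A')^TA'h'\|_\infty\le\tau\|A'h'\|_2\le\tau,\qquad\|h''\|_1\le\sqrt m/\tau=t/4 .$$

So $\widehat x+h'$ is feasible and has $\ell_1$-norm at most $\|\widehat x\|_1-t/2$. By (11) and (9),

$$\|\widehat x-x^*\|_2\ge\frac{t^2}{8\sqrt{km}}\,\tau\ge m^{(1-\varepsilon)m}\,\tau .\qquad\Box$$

Theorems 3.2, 4.2 and 5.5 together give the following dichotomy. We state it for the standard DS.

**Corollary 5.6.** *Fix $\delta\in(0,1)$, and let $k\to\infty$ with $k\le m<n$ and $k\ln(en/k)=o(m)$. Consider the ternary $m\times n$ matrices $A$ of rank $m$ such that $A^T$ has the weak RSP of order $k$ and $\delta_{2k}(A)<\delta$. Call $(C',C'')$ admissible if, for all these matrices, all $y$ and $\tau$, and all feasible $x$, some optimal solution of the standard DS satisfies (3).*

(i) *If $\delta\le1/\sqrt2$, there is an admissible pair with $C'=O(km)$ and $C''=O(k^3m)$.*

(ii) *If $\delta>1/\sqrt2$, every admissible pair has $C'\ge m^{(1/2-o(1))m}$ and $C''\ge m^{(1-o(1))m}$. There is an admissible pair with $C'=O(m^{m/2+1})$ and $C''=O(m^{m+3})$.*

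**Remark 5.7.** Each lower bound is attained at specific data, with only one term of the error bound nonzero. It therefore remains valid when the coefficients may depend on $y$, $\tau$ and $\mu$, as they do in [20]. In particular, for the data in Theorem 5.5(i) with $\tau=0$, Robinson's constant in [20, Theorem 3.2] cannot be replaced by any number smaller than $D/2$.

**Remark 5.8.** The instability comes from $\ell_1$-minimization and not from a loss of information. In Theorem 5.5(ii) we have $\delta_{2k}<0.96$, $\alpha\ge\varepsilon m/10$ and $\|A\widehat x-y\|_2\le\sqrt m$. The best $k$-sparse least-squares fit to $y$ is therefore within $O(\varepsilon^{-1/2})$ of $\widehat x$, while the LASSO solution is at distance at least $D$. Statement (iii) uses a very small singular value of $A'$. Statement (i) depends only on the null space of $A$, so no preconditioning removes it.

## 6. Conclusions

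For ternary matrices, we have determined the worst-case stability coefficients of the Dantzig selector and LASSO under the weak RSP, up to a factor $m^{o(m)}$, when $k\to\infty$ and $k\ln(en/k)=o(m)$. In this range, determinant bounds of Hoffman–Robinson type are essentially the best possible, even under the NSP together with $\delta_{2k}\le1/\sqrt2+\varepsilon$. Under $\delta_{2k}<1/\sqrt2$ the coefficients are polynomial. Two hypotheses that give formally identical bounds in [20] thus lie on opposite sides of a sharp threshold.

We have not determined the best polynomial in Theorem 4.2. The case of bounded $k$, and the behavior of matrices with $\delta_{2k}$ exactly equal to $1/\sqrt2$, are also left open.
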